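# A Direct Proof of the Space Bound for Persistent Sketches on Random Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A *persistent sketch* is a small summary of a data stream that can be queried about any past time window. Wei, Luo, Yi, Du and Wen made the Count-Min Sketch persistent by fitting line segments, with error $\Delta$, to the history of each counter. Their main theorem says that on $m$ independent, identically distributed unit updates, the sketch has expected size $O((\frac{m}{\Delta^2}+\frac1\varepsilon)\log\frac1\delta)$. Their proof uses four martingales, the optional stopping theorem and a negative binomial comparison.

In this paper, we prove the theorem by expanding one square and summing over time. The proof uses only independence and linearity of expectation, and it covers every update distribution and every $\Delta>0$. Like the original, it counts the stored counters and segments. It also applies to a known variant of the fitting rule, for which the bound includes all working memory. We also shorten the proof of the error bounds for the persistent AMS Sketch.

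## 1. INTRODUCTION

A counter fed by a random stream stays close to a straight line for a long time. Wei et al. [20] used this fact to give the Count-Min Sketch [7] a memory of its past. Recording a counter whenever it moves by $\Delta$ can take order $m/\Delta$ records over $m$ updates. They showed that if the updates are independent and identically distributed, then $O(1+m/\Delta^2)$ line segments suffice in expectation. The resulting space bound, Theorem 3.3 of [20], is the result we call the main theorem.

The proofs of such bounds that we know of study the random time at which a segment ends. In this paper, we avoid that random time. We attach to each counter a nonnegative potential. In expectation, an update adds to it at most the variance of one step. Each time the algorithm closes a segment, the potential drops by more than $\Delta^2$. The theorem follows from these two facts.

### 1.1 Related Work

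*Persistent sketches.* Both sketches studied here are due to Wei et al. [20]. Their work has a journal version [21], whose proofs we have not been able to consult, so our comparisons and theorem numbers refer to [20]. Shi et al. [18] study further forms of persistence. The sampled counter of Section 4 appears earlier in work of Huang, Yi and Zhang [11] on distributed counting.

*Piecewise linear approximation of random data.* The same quadratic saving arises for learned indexes. Ferragina, Lillo and Vinciguerra [9] derive it from a mean exit time when the tolerance is large. Qin et al. [17] study segment lengths for independent keys. Chen and Zhang [6] use a Brownian limit and renewal theory to obtain exact constants as the tolerance tends to infinity. Their constants are sharper than ours. The sketch, however, needs a bound that holds at each finite $\Delta$, however rarely a counter is updated.

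*Jump inequalities and potentials.* The closest argument to ours is the proof of the $L^2$ jump inequality for martingales, due to Pisier and Xu [16] and Bourgain [3]; see Mirek, Stein and Zorin-Kranich [13] for a short treatment. It also charges each large excursion to the variance. Our proof does this accounting one update at a time, on the algorithm's own segments.

The devices we use are classical. The potential method is from amortized analysis [19], and has a version for expected costs [14]. Quadratic potentials for unbiased walks are standard in drift analysis [12]. Freezing a walk when it leaves a strip is the idea behind Kolmogorov's maximal inequality. Our contribution is to combine them into a direct proof.

### 1.2 Preliminaries

A *turnstile stream* has one update $(i_t,c_t)\in[n]\times\{-1,0,1\}$ at each time $t=1,\dots,m$. The update adds $c_t$ to the frequency of element $i_t$. We write $\mathbf f_{s,t}$ for the frequency vector of the updates in the window $(s,t]$.

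A Count-Min Sketch has $d$ rows of $w$ counters, all initially zero, and a pairwise independent hash function $h_j:[n]\to[w]$ for each row $j$. The update $(i,c)$ adds $c$ to counter $h_j(i)$ of row $j$. The AMS Sketch [2, 4] adds $c\,\xi_j(i)$ instead, where $\xi_j:[n]\to\{-1,1\}$ is 4-wise independent. Hash values are uniform, and the hash functions are chosen independently of each other and of the stream.

DEFINITION 1.1 (RANDOM TURNSTILE MODEL [20]). *The updates are independent samples from one arbitrary distribution on $[n]\times\{-1,0,1\}$, which the algorithm does not know.*

The random stream model of [20] is the special case in which $c_t=1$ always.

### 1.3 Problem Formulation

We want to bound the expected *size* of the persistent Count-Min Sketch. This is $O(1)$ words for each counter, hash function and segment, which is the measure used in [20].

That paper also charges $O(1)$ words for the state of each running instance of O'Rourke's fitting algorithm [15], whereas other accounts allow this state to grow [17]. We do not address that question. Section 3.1 instead recalls a second fitting rule whose state is visibly $O(1)$ words, and our proof covers both rules.

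### 1.4 Our Results

*PLA-based persistent sketch.* In the random turnstile model, the persistent Count-Min Sketch has at most $d(w+m/\Delta^2)$ segments in expectation, for every $\Delta>0$ (Theorem 3.1). This gives the main theorem in full.

*Sampling based persistent sketch.* For arbitrary fixed turnstile streams, we reprove the point query and join size guarantees of the persistent AMS Sketch, Theorems 4.1 and 4.2 of [20] (our Theorem 4.1). Here we keep the original second moment strategy and shorten its calculations.

The main text gives the statements and ideas, and the appendix gives the complete proofs. No lemma of [20] is used.

### 1.5 An Illustrating Example

Take a counter with fair $\pm1$ steps and $\Delta=1$, and suppose a segment starts at time 1. The drift is zero, so we measure deviations from the horizontal line through the first point. The *frozen* deviation stops changing once its absolute value exceeds $\Delta$.

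| time | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| counter | 1 | 2 | 3 | 4 | 3 | 2 |
| deviation | 0 | 1 | 2 | 3 | 2 | 1 |
| frozen deviation | 0 | 1 | 2 | 2 | 2 | 2 |

The line $t/2+5/4$ fits the first five points within error 1, but no line fits all six. The segment is therefore closed at time 6. By then the deviation has fallen back to 1, while the frozen deviation is still larger than $\Delta$. Its square will be our potential.

## 2. BASELINE PROOFS

We first outline the existing routes to the theorem. They serve only for comparison and are not used later. Let $v(t)$ be a counter whose steps have mean $\mu$ and variance $\sigma^2$, and put $M_t=v(t)-\mu t$.

**Escaping times.** Wei et al. consider the time $\tau$ at which $M_t$ escapes from $[-\Delta,\Delta]$. They apply optional stopping to polynomial martingales of degrees one to four to estimate the mean and variance of $\tau$. Chebyshev's inequality then shows that a segment is long with probability at least $1/121$, and a negative binomial variable bounds the number of segments. The calculation assumes $\Delta>10$. It also takes $M_\tau=\pm\Delta$, although in general the walk overshoots. Kolmogorov's inequality can replace the moment calculation, but the step from segment lengths to a segment count remains.

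**Jump counting.** The shortest route we can assemble from the literature follows [13, 16]. Define the successive stopping times at which $M_t$ has moved by more than $\Delta$ since the previous one, truncated at $m$. By optional sampling, the values of $M$ at these times form a martingale. Orthogonality of its increments bounds the expected number of such moves by $m\sigma^2/\Delta^2$. Cutting at these times gives a valid approximation, and the optimality of the greedy rule transfers the bound to the algorithm.

Our proof reaches the same bound as this second route. It needs no sequence of stopping times, no martingale theorem, no comparison segmentation and no optimality of the algorithm.

## 3. PLA-BASED PERSISTENT SKETCH

### 3.1 Piecewise Linear Approximation

A piecewise linear approximation (PLA) algorithm receives points $(t,v(t))$ in time order. The first point starts a segment. The *greedy rule* [15], used in [20], adds each new point to the current segment if some line is within vertical distance $\Delta$ of all the segment's points, including the new one. Otherwise a *break* occurs: the algorithm stores a line for the old points, and the new point starts a new segment.

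The *anchored rule* is the same, except that the line must pass through the segment's first point $(s,v(s))$. It keeps only that point and the interval of feasible slopes. On receiving $(t,v(t))$, it intersects this interval with
$$\left[\frac{v(t)-v(s)-\Delta}{t-s},\ \frac{v(t)-v(s)+\Delta}{t-s}\right],$$
and it breaks if the result is empty. It thus uses $O(1)$ words and $O(1)$ time per point. This known rule is the swing filter [8] restarted at a true data point; see [5, 6] for why the restart point matters.

Both rules approximate every point they receive within $\Delta$. Both also have the following property, directly from their definitions:

> $(\ast)$ If a segment starts at time $s$ and the next break is at time $t$, then every line through $(s,v(s))$ misses some point $(u,v(u))$ with $s<u\le t$ by more than $\Delta$.

### 3.2 Persistent Count-Min Sketch

The sketch of [20] runs one PLA instance per counter.

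**Update.** Each counter that receives the update at time $t$ passes its new point $(t,v(t))$ to its instance. Our proof is unchanged if every counter passes a point at every time.

**Historical window point query.** In each row, evaluate the approximation of the element's counter at both ends of the window and subtract. Return the median over the rows.

### 3.3 Analysis

THEOREM 3.1. *In the random turnstile model, for every $\Delta>0$ and every fixed choice of hash functions, the persistent Count-Min Sketch with the greedy or the anchored rule has at most*
$$d\left(w+\frac{m}{\Delta^2}\right)$$
*segments in expectation. For $w=O(1/\varepsilon)$ and $d=O(\log\frac1\delta)$, its expected size is therefore $O((\frac m{\Delta^2}+\frac1\varepsilon)\log\frac1\delta)$. With the anchored rule, this includes all working memory.*

The idea is to follow the frozen deviation of a counter from the line of slope $\mu$ through the first point of its current segment. A centered step raises the expected square of this deviation by at most $\sigma^2$. By $(\ast)$, the square exceeds $\Delta^2$ at each break, where it is reset to zero. Only the analysis needs to know $\mu$. The proof is in Appendix A.1.

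## 4. SAMPLING BASED PERSISTENT SKETCH

### 4.1 Persistent AMS Sketch

Following [20], write each AMS counter as the difference of two *components*, which count its $+1$ steps and its $-1$ steps. Fix $\lambda\ge1$.

**Update.** After each increment of a component, record its value and the time with probability $1/\lambda$, using a fresh coin. The expected number of records is at most $dm/\lambda$.

**Historical window queries.** Estimate a component at time $t$ by its last value recorded up to $t$ plus $\lambda-1$, or by 0 if there is none. Taking differences between the two components, and between times $t$ and $s$, gives an estimated counter for the window $(s,t]$.

For a point query on $i$, row $j$ returns $\xi_j(i)$ times its estimated counter $h_j(i)$. For a join size query, the two sketches share their hash functions but use independent coins, and each row returns the inner product of the two vectors of estimated counters. A self-join uses two independent sets of records for the same stream. In each case the answer is the median over the rows.

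### 4.2 Analysis

As in [20], the parameters are $w=\Theta(1/\varepsilon^2)$, $d=\Theta(\log\frac1\delta)$ and a sampling rate of $O(1/\Delta)$. We fix the constants as follows. For $0<\varepsilon,\delta<1$, let $w=\lceil8/\varepsilon^2\rceil$, and let $d$ be the least odd integer that is at least $8\ln\frac1\delta$. A stream with error parameter $\Delta>0$ uses $\lambda=\max\{1,\Delta/9\}$. Its sketch then has expected size $O((\frac m\Delta+\frac1{\varepsilon^2})\log\frac1\delta)$.

THEOREM 4.1. *Fix turnstile streams $\mathbf f,\mathbf g$ with error parameters $\Delta_{\mathbf f},\Delta_{\mathbf g}$, and a window $(s,t]$. With the parameters above, the join size estimate is within*
$$\mathcal E=\varepsilon\sqrt{\Big(\|\mathbf f_{s,t}\|_2^2+(\Delta_{\mathbf f}/\varepsilon)^2\Big)\Big(\|\mathbf g_{s,t}\|_2^2+(\Delta_{\mathbf g}/\varepsilon)^2\Big)}$$
*of $\langle\mathbf f_{s,t},\mathbf g_{s,t}\rangle$ with probability at least $1-\delta$. Each fixed point query on $\mathbf f$ in this window has error at most $\varepsilon\|\mathbf f_{s,t}\|_2+\Delta_{\mathbf f}$ with probability at least $1-\delta$.*

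Again we argue one step at a time: a recurrence for the sampling error replaces the truncated geometric sums of [20]. We then condition on the hash functions. This makes the buckets independent, so no cross terms need to be classified. A point query is treated as a join with a unit vector. The proof is in Appendix A.2.

## 5. CONCLUSION

We have proved the space bound for the persistent Count-Min Sketch in the random turnstile model from a single one-step inequality. The argument uses only that the fitting rule is online and satisfies $(\ast)$, so it also covers a rule with constant working memory. A second one-step calculation shortens the error analysis of the persistent AMS Sketch.

## APPENDIX

## A. DETAILED PROOFS

### A.1 Proof of Theorem 3.1

PROOF. Fix the hash functions and one counter $v$. Its step $X_t=v(t)-v(t-1)$ is a fixed function of the $t$-th update. Hence $X_t$ is independent of the earlier updates, and its mean $\mu$ and variance $\sigma^2$ do not depend on $t$. Put $R_0=0$ and
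$$Q_t=\begin{cases}R_{t-1}+X_t-\mu,&\text{if }|R_{t-1}|\le\Delta,\\ R_{t-1},&\text{otherwise,}\end{cases}\qquad R_t=\begin{cases}0,&\text{if a segment starts at time }t,\\ Q_t,&\text{otherwise.}\end{cases}$$

*A step adds at most $\sigma^2$.* The first $t-1$ updates determine $R_{t-1}$, so it is independent of $X_t$. Given $R_{t-1}=r$, the mean of $Q_t^2$ is either $\mathrm E[(r+X_t-\mu)^2]=r^2+\sigma^2$ or $r^2$. Thus
$$\mathrm E[Q_t^2]\le \mathrm E[R_{t-1}^2]+\sigma^2.\tag{1}$$

*A break removes more than $\Delta^2$.* Suppose a break at time $t$ closes the segment that started at time $s$. Then $R_s=0$, and no reset occurs strictly between $s$ and $t$. So for $u=s+1,\dots,t$, the value $Q_u$ equals $v(u)-v(s)-\mu(u-s)$ up to and including the first time this exceeds $\Delta$ in absolute value, and is constant afterwards. By $(\ast)$, applied to the line of slope $\mu$, that first time exists and is at most $t$. Hence $|Q_t|>\Delta$, while $R_t=0$.

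Let $B_t$ be the indicator of a break at time $t$. Since $R_t^2\le Q_t^2$ always holds, we have for every $t$
$$\Delta^2B_t\le Q_t^2-R_t^2.\tag{2}$$

*Summing.* Take expectations in (2), apply (1), and sum over $t$:
$$\Delta^2\,\mathrm E\Big[\sum_{t=1}^mB_t\Big]\le\sum_{t=1}^m\Big(\sigma^2+\mathrm E[R_{t-1}^2]-\mathrm E[R_t^2]\Big)=m\sigma^2-\mathrm E[R_m^2]\le m\sigma^2 .$$
Every segment except the first starts at a break, so the counter has at most $1+m\sigma^2/\Delta^2$ segments in expectation.

Finally, $\sigma^2\le\mathrm E[X_t^2]=\Pr[X_t\ne0]$. An update changes at most one counter in a row, so the variances in a row sum to at most 1. Each of the $d$ rows therefore has at most $w+m/\Delta^2$ segments in expectation. The counters, the hash functions and the states of the anchored rule take $O(dw)$ further words. □

### A.2 Proof of Theorem 4.1

We first bound the error of a single component.

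LEMMA A.1. *Let $e_r$ be the estimate of a component minus its true value after $r$ increments. Then $\mathrm E[e_r]=0$ and $\mathrm E[e_r^2]\le\lambda^2-1$.*

PROOF. We use induction, starting from $e_0=0$. If increment $r$ is recorded, then $e_r+1=\lambda$. Otherwise the estimate is unchanged, so $e_r+1=e_{r-1}$. The coin is independent of $e_{r-1}$. Hence $\mathrm E[e_r+1]=1+(1-\frac1\lambda)\mathrm E[e_{r-1}]=1$, which gives $\mathrm E[e_r]=0$. Then
$$\mathrm E[e_r^2]+1=\mathrm E[(e_r+1)^2]=\lambda+\left(1-\tfrac1\lambda\right)\mathrm E[e_{r-1}^2]\le\lambda+\left(1-\tfrac1\lambda\right)\lambda^2=\lambda^2.\qquad\square$$

PROOF OF THEOREM 4.1. Write $f=\mathbf f_{s,t}$, $g=\mathbf g_{s,t}$, $F=\|f\|_2^2$, $G=\|g\|_2^2$ and $I=\langle f,g\rangle$. Consider one row, with hash functions $h$ and $\xi$. Its exact window counters are
$$a_k=\sum_{h(i)=k}\xi(i)f_i,\qquad b_k=\sum_{h(i)=k}\xi(i)g_i.$$
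Let $a_k+x_k$ and $b_k+y_k$ be their estimates. The row returns $Z=\sum_k(a_k+x_k)(b_k+y_k)$.

*Hashing error.* This is the standard calculation of [1, 2, 4]. We have
$$\langle a,b\rangle-I=\sum_{i<l}(f_ig_l+f_lg_i)\,\xi(i)\xi(l)\,\mathbf 1[h(i)=h(l)].$$
By 4-wise independence, the terms have mean zero and are uncorrelated. So $\mathrm E\langle a,b\rangle=I$, and
$$\mathrm E[(\langle a,b\rangle-I)^2]=\frac1w\sum_{i<l}(f_ig_l+f_lg_i)^2\le\frac2w\sum_{i\ne l}f_i^2g_l^2\le\frac{2FG}w.\tag{3}$$
Taking the two vectors equal in $\mathrm E\langle a,b\rangle=I$ also gives $\mathrm E\|a\|_2^2=F$ and $\mathrm E\|b\|_2^2=G$.

*Sampling error.* Condition on $h$ and $\xi$, which fixes the increment times of every component. Our choice of $\lambda$ gives $\lambda^2-1\le\Delta^2/81$. By Lemma A.1 and $(p-q)^2\le2p^2+2q^2$, the difference between a component's errors at times $t$ and $s$ has mean zero and variance at most $4\Delta^2/81$. The two components of a counter use disjoint coins. Thus $x_k$ and $y_k$ have mean zero, and their variances are at most
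$$\alpha=8\Delta_{\mathbf f}^2/81\quad\text{and}\quad\beta=8\Delta_{\mathbf g}^2/81,$$
respectively.

The $2w$ variables $x_k,y_k$ also use disjoint coins, so they are conditionally independent, and so are the $w$ terms of $Z$. The $k$-th term has conditional mean $a_kb_k$ and conditional variance at most $(a_k^2+\alpha)(b_k^2+\beta)-a_k^2b_k^2$. Therefore
$$\mathrm E[(Z-I)^2\mid h,\xi]\le(\langle a,b\rangle-I)^2+\alpha\|b\|_2^2+\beta\|a\|_2^2+w\alpha\beta.$$
Averaging over $h$ and $\xi$ and using (3), we get
$$\mathrm E[(Z-I)^2]\le\frac{2FG}w+\alpha G+\beta F+w\alpha\beta\le\frac2w(F+w\alpha)(G+w\beta)\le\frac{\mathcal E^2}4.\tag{4}$$
The last step uses $8/\varepsilon^2\le w\le9/\varepsilon^2$.

*The median.* By (4) and Markov's inequality, a row errs by more than $\mathcal E$ with probability at most $1/4$. The median can do so only if at least half of the rows do. Hoeffding's inequality [10] states that a sum of $d$ independent $\{0,1\}$ variables exceeds its mean by $\eta d$ or more, for $\eta>0$, with probability at most $e^{-2\eta^2d}$. With $\eta=1/4$, the failure probability is at most $e^{-d/8}\le\delta$.

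*Point queries.* Take $g$ to be the $i$-th unit vector, with exact counters, so that $G=1$, $y=0$ and $\beta=0$. Then $I=f_i$, and $Z=\xi(i)(a_{h(i)}+x_{h(i)})$ is the row's answer to the point query. Now (4) holds with $\mathcal E=\sqrt{\varepsilon^2F+\Delta_{\mathbf f}^2}\le\varepsilon\|f\|_2+\Delta_{\mathbf f}$, and the same median argument applies. □
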